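\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qp}{\mathbb{Q}_{+}}

\begin{document}

\title{When one biased coin is enough: a single-marginal chain rule for continuous, expandable and cancellatively composable entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Jizba and Korbel characterized the Uffink entropies by a chain rule imposed on all joint distributions. We impose it only for one fixed marginal with at least two outcomes, all of positive probability, and only when the conditional entropies are equal. We determine all nonconstant, symmetric, continuous, expandable entropies with a cancellative composition law that obey this rule. If the marginal is not uniform, for instance a biased coin, they are the continuous strictly monotone functions of a R\'enyi entropy of order $0<q\le\infty$. If it is uniform, the only further solutions come in the same way from the Acz\'el--Dar\'oczy entropies with two positive parameters. Neither maximality nor monotonicity in the conditional entropies is assumed.
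\end{abstract}

\maketitle

\section{Introduction}

Information theory and statistical inference select their entropies on different grounds. The Shannon--Khinchin (SK) axioms~\cite{khinchin} describe how uncertainty accumulates in a two-stage experiment. The Shore--Johnson (SJ) axioms~\cite{shore} ask that entropy maximization be a consistent method of inference. According to Refs.~\cite{uffink,jk19}, the latter lead to the \emph{Uffink class}
\begin{equation}\label{uffink}
S(P)=f\Big[\Big(\sum_i p_i^q\Big)^{1/(1-q)}\Big],\qquad 0<q<\infty ,
\end{equation}
where $f$ is strictly increasing and $q=1$ is understood as a limit. Jizba and Korbel~\cite[Theorem~1]{jk20} arrived at the same class from a generalization of the SK axioms. In this paper we show that a small part of their axioms already gives this conclusion.

Throughout, an entropy $S$ is a real function of finite probability vectors that is invariant under permutations of the entries. We write $U_n$ for the uniform distribution on $n$ points and $P\otimes Q$ for a product distribution. The first three SK axioms are:
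\begin{description}
\item[SK1] \emph{Continuity:} $S$ is continuous on each closed simplex $\Delta_n$.
\item[SK2] \emph{Maximality:} $S(P)\le S(U_n)$ for $P\in\Delta_n$.
\item[SK3] \emph{Expandability:} $S(p_1,\dots,p_n,0)=S(p_1,\dots,p_n)$.
\end{description}
The fourth axiom of Ref.~\cite{jk20} uses the Kolmogorov--Nagumo product $x\otimes_f y=f(f^{-1}(x)f^{-1}(y))$, together with the corresponding division:
\begin{description}
\item[SK4] $S(A,B)=S(A)\otimes_f S(B|A)$ for all pairs of random variables. Here $S(B|A)=S(B)$ for independent variables (\emph{composability}), and $S(B|A)$ is a function of the distribution of $A$ and of the numbers $S(B|A=a_i)$ (\emph{decomposability}).
\end{description}

Earlier SK-type theorems prescribe an escort or quasi-linear mean for the conditional entropy~\cite{abe,arimitsu,ilic}. Leinster~\cite[Ch.~7]{leinster} characterized the Hill numbers, which are the exponentials of the R\'enyi entropies, without prescribing a mean. He assumes less than we do about continuity and products, but he requires the joint value to be a monotone function of the conditional values for every marginal. Among recent results, Lazarev~\cite{lazarev} works with generalized mean-value composition, and Bom and Bessa~\cite{bom} with trace-form entropies. Without a chain rule, additivity and monotonicity under mixing allow all mixtures of R\'enyi entropies; see Ref.~\cite[Sec.~II]{rubboli}.

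We keep only the following instance of decomposability. Fix one distribution $W$, for example a coin, and use it to choose between experiments of \emph{equal} entropy. The total entropy should then be the same as if the experiments were identical. Nothing is required for other marginals, or for unequal conditional entropies.

Theorem~\ref{main} solves this condition for nonconstant entropies satisfying SK1, SK3 and cancellative composability. Any single nonuniform $W$ with positive entries forces the form~(\ref{uffink}), with $f$ strictly monotone and with the limiting order $q=\infty$ included. Maximality then decides only whether $f$ increases or decreases. A uniform $W$ admits in addition exactly the entropies of Acz\'el and Dar\'oczy~\cite{ad} with positive parameters, again up to rescaling.

This two-parameter family is known to arise when the entropy is assumed to come from a weighted quasi-arithmetic mean or a deviation mean~\cite{ad,dp}. The closest result to the uniform case is due to Mu, Pomatto, Strack and Tamuz~\cite{mpst}. They obtain the analogous family among additive statistics of random variables that have convex level sets. They assume monotonicity under stochastic dominance, and convexity for all mixing weights. Here no order is given and only one set of weights is available. Most of the proof is needed to show that the entropy comes from a mean at all.

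Section~II sets up an arithmetic of unnormalized distributions. Section~III states and proves the theorem. Section~IV relates it to SK4 and to the SJ axioms, and Section~V concludes. The proof does not use the theorem of Ref.~\cite{jk20}.

\section{Composition laws and the arithmetic of unnormalized distributions}

We use composability in the following form.
\begin{description}
\item[C] \emph{Cancellative composability:} $S(P\otimes Q)=F(S(P),S(Q))$ for some function $F$ that is injective in each argument on the range of $S$.
\end{description}

\begin{lemma}\label{scale}
Let a nonconstant $S$ satisfy SK1, SK3 and C. Then there is a continuous strictly monotone $\varphi$ such that $H=\varphi\circ S$ is additive: $H(P\otimes Q)=H(P)+H(Q)$.
\end{lemma}

\begin{proof}
The sets $I_n=S(\Delta_n)$ are nested compact intervals. Their union $I$ is a nondegenerate interval, and each of its points has a relative neighborhood contained in some $I_n$. By compactness, $S\times S:\Delta_n^2\to I_n^2$ is a quotient map. Hence $F$ is continuous on every $I_n^2$, and so on $I^2$. It is associative because $\otimes$ is. Acz\'el's theorem~\cite{craigen} states that a continuous, associative, cancellative operation $F$ on a nondegenerate real interval satisfies $\varphi(F(s,t))=\varphi(s)+\varphi(t)$ for some continuous strictly monotone $\varphi$.
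\end{proof}

In the rest of this section, $H\not\equiv0$ is additive and satisfies SK1 and SK3.

As in the semiring approach to entropies (see, e.g., Ref.~\cite{rubboli}), we add distributions by concatenation and multiply them by $\otimes$. A \emph{list} is a nonempty finite formal sum $x=\sum_i[x_i]$ of positive reals, with $[s][t]=[st]$. Lists lie in the rational group ring of $(\R_{>0},\cdot)$, which is an integral domain. Let $\X$ be the set of quotients of lists in its field of fractions. It is closed under addition, multiplication and division, and it contains the positive rationals $\Qp$. Note that $2=[1]+[1]$ differs from $[2]$. The letter $\rho$ always denotes an element of $\Qp$.

The \emph{mass} $m(x)=\sum_ix_i$ extends to an additive and multiplicative function on $\X$. We define $H$ on a list by normalizing the list, and put $H(x/y)=H(x)-H(y)$. Then
\[
H(xy)=H(x)+H(y),\qquad H([t])=0,\qquad H(n)=H(U_n).
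\]

A \emph{continuous family} is a quotient of two sums of fixed length and positive mass, whose entries are nonnegative continuous functions of a parameter. Here $[0]=0$. By SK1 and SK3, $H$ is continuous along such families. For example, $H(x+[t]y)\to H(x)$ as $t\to0$.

Padding with zeros and interpolating linearly joins any element of $\X$ to $1$ by a path. If the element has mass one, division by $[m(\cdot)]$ keeps the path at mass one. Take such a path $u_\tau$, $0\le\tau\le1$, with $u_0=1$ and $H(u_1)>0$, and let $\tau_0$ be the last zero of $H(u_\tau)$. For $0\le\sigma\le1$ put $e_\sigma=u_{\tau_0+(1-\tau_0)\sigma}/u_{\tau_0}$ and $e_{-\sigma}=1/e_\sigma$. This continuous family satisfies
\begin{equation}\label{esigma}
e_0=1,\qquad m(e_\sigma)=1,\qquad \operatorname{sign}H(e_\sigma)=\operatorname{sign}\sigma .
\end{equation}
In particular, the elements $[t]e_\sigma^N$ realize every value of $(m,H)$ in $\R_{>0}\times\R$.

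For $\mu>0$ and an interval $J$, possibly a point, let
\[
\Omega(\mu,J)=\{r\in\X: m(r)=\mu,\ H(r)\in J\},\qquad K=\Omega(1,\{0\}).
\]
The set $K$ is a multiplicative group.

\begin{lemma}\label{conn}
Any two elements of $\Omega(\mu,J)$ are linked by a finite chain of continuous families in $\Omega(\mu,J)$ with connected parameter sets.
\end{lemma}

\begin{proof}
Let the elements be $r$ and $r'$. For large $N$, move along $re_\sigma^N$ from $\sigma=0$ until the entropy first equals $H(r')$. This reduces the claim to linking $1$ with a given $z\in K$ inside $K$.

Let $z_\tau$ be a path of mass one from $1$ to $z$. For large $N$, the function $H(z_\tau e_\sigma^N)$ on $[0,1]\times[-1,1]$ is negative for $\sigma=-1$ and positive for $\sigma=1$. The zero set of such a continuous function contains a connected set meeting both sides $\tau=0$ and $\tau=1$. (This standard fact is the one-dimensional case of Browder's theorem~\cite{browder}.) By~(\ref{esigma}), the only zeros on these sides have $\sigma=0$, and they give $1$ and $z$.
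\end{proof}

Call a tuple $(x_1,\dots,x_k)$ in $\X$ \emph{stable} if
\[
\sum_i x_iz_i\in\Big(\sum_i x_i\Big)K\qquad\text{for all }z_1,\dots,z_k\in K .
\]
Stability is preserved when all entries are multiplied by a common factor, or when several entries are merged into their sum. If $(x_i)$ and $(y_j)$ are stable, so is the product tuple $(x_iy_j)$, as one sees by summing first over $j$. An element $r$ is called stable if $(1,r)$ is stable. This means that $H(1+rz)=H(1+r)$ for all $z\in K$.

\begin{lemma}\label{closed}
If the $r_n$ are stable, $m(r_n)\to m(r)$ and $H(r_n)\to H(r)$, then $r$ is stable and $H(1+r_n)\to H(1+r)$.
\end{lemma}

\begin{proof}
By~(\ref{esigma}) there are $t_n\to1$ and $\sigma_n\to0$ with $r[t_n]e_{\sigma_n}\in r_nK$ for large $n$. For every $z\in K$ we get $H(1+r_n)=H(1+r[t_n]e_{\sigma_n}z)\to H(1+rz)$.
\end{proof}

A \emph{plateau} is a set $\Omega(\mu,J)$, with $J$ open and nonempty, on which $H(1+r)$ is constant. Its elements are stable. Plateaus do occur, for example for the min-entropy.

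\begin{lemma}\label{spread}
If $\Omega(\mu,J)$ is a plateau and $y\in\X$, then $\Omega'=\Omega\big(\mu/m(1+y),\,J-H(1+y)\big)$ is a plateau.
\end{lemma}

\begin{proof}
Fix $r\in\Omega'$ and put $p=ry/(1+r)$. For $r'\in\Omega'$ we have
\[
(1+r')(1+p)=1+r'',\qquad r''=r'+p(1+r'),\qquad m(r'')=\mu .
\]
When $r'=r$, the element $r''=r(1+y)$ has entropy in $J$. Since $J$ is open, $r''$ stays in the given plateau when $r'$ moves slightly along a continuous family in $\Omega'$. Thus $H(1+r')=H(1+r'')-H(1+p)$ is locally constant along every such family. Lemma~\ref{conn} completes the proof.
\end{proof}

\section{Shannon--Khinchin axioms with a single marginal}

Fix a distribution $W=(w_1,\dots,w_k)$ with $k\ge2$ and all $w_i>0$. We replace decomposability by the following axiom.
\begin{description}
\item[E$_W$] \emph{Equal-entropy rule:} for all finite distributions with $S(Q_1)=\dots=S(Q_k)$,
\[
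S(w_1Q_1,\dots,w_kQ_k)=S(W\otimes Q_1).
\]
\end{description}
For $\alpha,\beta>0$, the Acz\'el--Dar\'oczy entropies are
\[
H_{\alpha,\beta}(P)=\frac1{\beta-\alpha}\log\frac{\sum_ip_i^\alpha}{\sum_ip_i^\beta}\quad(\alpha\ne\beta),\qquad
H_{\alpha,\alpha}(P)=-\frac{\sum_ip_i^\alpha\log p_i}{\sum_ip_i^\alpha}.
\]
The R\'enyi entropies are $R_q=H_{q,1}$ and the min-entropy $R_\infty(P)=-\log\max_ip_i$. All of these are additive, have range $[0,\infty)$, and take the value $\log n$ at $U_n$.

\begin{theorem}\label{main}
A nonconstant entropy $S$ satisfies SK1, SK3, C and E$_W$ if and only if
\[
S(P)=f\big(e^{H(P)}\big),
\]
where $f$ is continuous and strictly monotone on $[1,\infty)$ and $H$ is as follows.
\begin{enumerate}
\item[(a)] If $W$ is not uniform, $H=R_q$ with $0<q\le\infty$.
\item[(b)] If $W$ is uniform, $H=R_\infty$ or $H=H_{\alpha,\beta}$ with $0<\alpha\le\beta<\infty$.
\end{enumerate}
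Such an $S$ satisfies SK2 if and only if $f$ is increasing and, for $H_{\alpha,\beta}$ in case (b), $\beta\ge1$.
\end{theorem}

\noindent\textbf{Proof of Theorem 1.} In Steps 1--6 we assume the four axioms and let $H$ be the additive entropy of Lemma~\ref{scale}. It also satisfies E$_W$.

\medskip
\noindent\emph{Step 1. If there is no plateau, every $\rho\in\Qp$ is stable.}

Given $z_1,\dots,z_k\in K$, choose a list $y$ such that all $yz_i$ are lists. They have the mass and entropy of $y$, so E$_W$ gives $H(\sum_i[w_i]yz_i)=H(W)+H(y)$. Hence $([w_1],\dots,[w_k])$ is stable.

Let $\rho=j/l$ and $N=j+l$. The $N$-fold product of this tuple has $k^N>N$ entries, of which at least $N$ equal $[w_1^{N-1}w_2]$. Merge $l$ of these, merge another $j$ of them, and merge all remaining entries. After rescaling we obtain a stable triple $(1,\rho,w)$.

Suppose $\rho$ is not stable. By Lemma~\ref{conn}, the values $H(1+\rho z)$, $z\in K$, contain a nonempty open interval $J$. Every $v\in\Omega(1+\rho,J)$ has the form $z'(1+\rho z)$ with $z,z'\in K$. Therefore $H(w+v)=H(w+1+\rho)$. Dividing by $w$ shows that $\Omega\big((1+\rho)/m(w),J-H(w)\big)$ is a plateau.

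\medskip
\noindent\emph{Step 2. There is a constant $c$ with $H(\rho)=c\log\rho$ on $\Qp$.}

Suppose not. Then $H$ is unbounded above and below on the rationals of every open interval in $(0,\infty)$. Indeed, a one-sided bound would give, by translation and inversion in the group $\Qp$, a bound $|H(\rho)|\le B$ for $|\log\rho|<\delta$. Then $|H(\rho)|\le B/n$ for $|\log\rho|<\delta/n$, so $H$ would be a continuous homomorphism on $\Qp$, hence logarithmic. Let $C_0=\max_{\Delta_2}|H|$.

First assume that a plateau $\Omega(\mu,J)$ exists. For each $\nu>0$, the values $H(1+y)$ with $m(y)=\nu$ form an interval, by Lemma~\ref{conn}. For any rational $\rho\in(1,1+\nu)$ we can take $1+y=\rho(1+[t])$ with a suitable $t$, and then $|H(1+y)-H(\rho)|\le C_0$. So this interval is $\R$. By Lemma~\ref{spread}, $\Omega(\mu',J+h)$ is a plateau for all $\mu'<\mu$ and $h\in\R$. Thus $H(1+r)$ depends only on $m(r)$ when $m(r)<\mu$. In particular $|H(1+\rho)|=|H(1+[\rho])|\le C_0$ for $\rho<\mu$, a contradiction.

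Now assume that there is no plateau. Let $\Gamma\subset\R^2$ be the closure of the group $\{(\log\rho,H(\rho))\}$. By Step~1 and Lemma~\ref{closed}, every $r$ with $(\log m(r),H(r))\in\Gamma$ is stable, and
\[
H(1+r)=\Phi(\log m(r),H(r))
\]
for a continuous function $\Phi$ on $\Gamma$. The group $\Gamma$ is not discrete, since $\Qp$ has infinite rank. Its first projection is dense, and by assumption it is not a line. The classification of closed subgroups of $\R^2$ leaves two cases.

(i) $\Gamma=\{(u,cu+dj):u\in\R,\ j\in\mathbb Z\}$ with $d\ne0$. Then $j(\rho)=(H(\rho)-c\log\rho)/d$ is a nonzero homomorphism $\Qp\to\mathbb Z$. The continuous function $(\Phi(u,h)-c\log(1+e^u))/d$ takes the integer value $j(1+\rho)$ at $(\log\rho,H(\rho))$. These points are dense in $\Gamma$, so the function is constant on each line of $\Gamma$. Hence $j(n+1)$ is a function of $j(n)$. Since $j$ has a nontrivial kernel, the sequence $j(1),j(2),\dots$ repeats a value. It is therefore eventually periodic, and so bounded. As $j(n^l)=l\,j(n)$, we get $j\equiv0$, a contradiction.

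(ii) $\Gamma=\R^2$, so that every element of $\X$ is stable. We claim that $\Phi(u,\cdot)$ is injective. Otherwise there are $r,r'$ of equal mass and different entropies with $1+r'=(1+r)z$, $z\in K$. The elements $r_t=(r+[t]r')/(1+[t])$ have that same mass and satisfy
\[
H(1+r_t)=H\Big((1+r)\frac{1+[t]z}{1+[t]}\Big)=H(1+r).
\]
As $t$ runs over $(0,\infty)$, $H(r_t)$ takes all values strictly between $H(r)$ and $H(r')$. This gives a plateau, so the claim holds.

Since $\Phi$ is continuous and $\Phi(u,h)\to h$ as $u\to\infty$, every $\Phi(u,\cdot)$ is increasing. Also $|\Phi(u,0)|=|H(1+[e^u])|\le C_0$. Applying this to $y/x$ and $x/y$ gives
\[
\min\{H(x),H(y)\}-C_0\le H(x+y)\le\max\{H(x),H(y)\}+C_0 .
\]
For a sum of $l$ terms the same holds with $C_0\lceil\log_2l\rceil$ in place of $C_0$. We now use Ostrowski's argument for absolute values on $\mathbb Q$. For integers $n,b\ge2$, expand $n^N$ in base $b$. There are $O(N)$ nonzero terms, with entropies $iH(b)+O(1)$, where $0\le i\le N\log n/\log b$. Dividing by $N$ and letting $N\to\infty$ shows that $H(n)/\log n$ lies between $0$ and $H(b)/\log b$. By symmetry the two ratios are equal, a contradiction.

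\medskip
From now on we work with $L=c\log m-H$. It is continuous along families and satisfies
\[
L(xy)=L(x)+L(y),\qquad L(\rho)=0,\qquad L([t])=c\log t .
\]

\noindent\emph{Step 3. For all $x,y\in\X$,}
\begin{equation}\label{level}
L(x)=L(y)\quad\Longrightarrow\quad L(x+y)=L(x).
\end{equation}

The set $\Sigma=\{L(1+y):y\in\X\}$ is an interval, because $\X$ is path connected. It is closed under addition, because $(1+y)(1+y')=1+(y+y'+yy')$. So either $\Sigma=\R$, or $\Sigma$ lies in $[0,\infty)$ or in $(-\infty,0]$.

Suppose $\Sigma=\R$. We show that all positive rationals are stable. By Step~1 we may assume that there is a plateau $\Omega(\mu,J)$. Choose $y$ with $c\log\mu-L(1+y)\in J$. Replacing $y$ by $[t]y$ with $t$ near $1$, we can also make $\rho_0=\mu/m(1+y)$ rational. Then $H(\rho_0)+H(1+y)\in J$, so $\rho_0$ lies in a plateau by Lemma~\ref{spread}. The same lemma with rational $y$ now shows that every $\rho\le\rho_0$ is stable.

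Thus the pair $(s,1-s)$ is stable for all rational $s<1$ close to $1$. Taking a product of pairs and merging shows that the set of rational $s$ for which this pair is stable is closed under multiplication. Every rational in $(0,1)$ is a telescoping product of numbers $j/(j+1)$ with $j$ large. So all positive rationals are stable.

If now $L(r)=0$, take rationals $\rho_n\to m(r)$. Then $H(\rho_n)\to H(r)$, and Lemma~\ref{closed} gives $L(1+r)=\lim L(1+\rho_n)=0$. This is~(\ref{level}).

In the remaining case we may assume $\Sigma\subset[0,\infty)$, after changing the sign of $H$. Then $L(x+y)\ge L(x)$ always. If two lists $x,y$ have the same set of distinct entries, then $nx-y$ and $ny-x$ are lists for large $n$, so $L(x)=L(y)$.

Let $t<1$, and let $x$ be a list that is a polynomial of degree $l$ in $[t]$ with nonzero constant term. Then $x(1+[t])^l$ and $(1+[t])^{2l}$ have the same set of entries, so $L(x)=l\,L(1+[t])$. Taking $x=1+[t^l]$ and $l\to\infty$ gives $L(1+[t])=0$. Hence $L(x)=0$ for all these lists. As $t$ varies, they are dense among the lists of a given length with largest entry $1$. So $L(x)=c\log\max_ix_i$ for every list, and~(\ref{level}) follows on clearing denominators.

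\medskip
If $c=0$, all one-entry lists have $L=0$, and~(\ref{level}) gives $H\equiv0$, which is excluded. We divide $H$ by $c$ and assume from now on that $c=1$.

\medskip
\noindent\emph{Step 4. For all $x,y\in\X$,}
\begin{equation}\label{between}
\min\{L(x),L(y)\}\le L(x+y)\le\max\{L(x),L(y)\}.
\end{equation}

Suppose $L(z)+L(1+z)=0$. The identity $(1+2z)^2=1+4z(1+z)$ and~(\ref{level}) give $L(1+2z)=0$. Adding $1$ gives $L(1+z)=0$, and so $L(z)=0$.

For arbitrary $z$, the continuous function $t\mapsto L([t]z)+L(1+[t]z)$ tends to $-\infty$ as $t\to0$ and to $+\infty$ as $t\to\infty$. By the previous paragraph, its only zero is at $\log t=-L(z)$. Hence $L(z)+L(1+z)$ has the sign of $L(z)$. Taking $z=x/y$ and $z=y/x$, we obtain for either choice $\lambda=\pm L$
\begin{equation}\label{rough}
\lambda(x)<\lambda(y)\quad\Longrightarrow\quad 2\lambda(x)-\lambda(y)<\lambda(x+y)<2\lambda(y)-\lambda(x).
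\end{equation}

Call $(x,y)$ \emph{bad} if $x+y=1$ and both $a=\lambda(x)$ and $b=\lambda(y)$ are positive. A violation of~(\ref{between}), divided by $x+y$, is a bad pair for one choice of $\lambda$. By~(\ref{level}) and~(\ref{rough}), every bad pair has $a/b\notin[\frac12,2]$.

Take a bad pair, ordered so that $a>2b$, and put $s=\lambda(1+y)$. By~(\ref{rough}), $-b<s<2b$. If $s>0$, then $(x/2,(1+y)/2)$ is bad and $s<a$, which forces $a>2s$. So in all cases $-b<s<a/2$. Since
\[
x(1+y)+y^2=1,
\]
the pair $(x(1+y),y^2)$ is bad, with ratio $(a+s)/(2b)$. This ratio exceeds $\frac12$, hence it exceeds $2$. It is also less than $\frac34\,a/b$. Iteration produces ratios that exceed $2$ and tend to $0$, which is impossible.

\medskip
\noindent\emph{Step 5. Either $H=R_\infty$, or $L(1+\rho[t])\to0$ as $\rho\to0$ for every $t>0$.}

By~(\ref{between}), $\ell_t(\rho)=L(1+\rho[t])$ lies between $0$ and $\log t$. It is nonincreasing in $\rho$ for $t<1$ and nondecreasing for $t>1$. Let $d(t)=\lim_{\rho\to0}\ell_t(\rho)$.

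Let $t<1$ and $z=\rho[t]$. On the right-hand side of
\[
(1+z)(1+z^2)=(1+z/2)^2+\tfrac34z^2+z^3 ,
\]
each of the three terms has $L\le2d(t)$. Letting $\rho\to0$ gives $d(t^2)\le d(t)$. Therefore $0\ge d(t)\ge d(t^{2^n})\ge L(1+[t^{2^n}])\to0$. So $d(t)=0$ for $t<1$.

Let $t>1$. Then $\ell_t(\rho)=\log t+\ell_{1/t}(1/\rho)\to\log t$ as $\rho\to\infty$. For $z=\rho[t]$ and $n\ge2$, apply~(\ref{between}) to
\[
(1+nz)(1+z/n)=(1+z)^2+(n+1/n-2)z .
\]
Letting $n\to\infty$ and then $\rho\to0$ gives $\log t+d(t)\le\max\{2d(t),\log t\}$. Hence $d(t)$ is $0$ or $\log t$.

Suppose $t>1$, $d(t)=\log t$, and $d(v)=0$ for some $v>\sqrt t$. Consider the identity
\[
n^2\big(n+[v]\big)+\big(n[t/v]+[t]\big)=\big(n^3+[t]\big)+n\big([t/v]+n[v]\big).
\]
As $n\to\infty$, the values of $L$ on the four summands tend to $0$, $\log(t/v)$, $\log t$ and $\log v$. By~(\ref{between}), $\min\{t,v\}\le\max\{1,t/v\}$, which is false. So $d(t)=\log t$ implies $d(v)=\log v$ for all $v>\sqrt t$, and by iteration for all $v>1$.

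In that case, let $x$ be a list with $n\ge2$ entries, of which $x_1$ is the largest. It is the sum of the elements $[x_i]+[x_1]/(n-1)$, $i\ge2$, and each of them has $L=\log x_1$. Thus $L(x)=\log x_1$ and $H=R_\infty$. Otherwise $d\equiv0$.

\medskip
\noindent\emph{Step 6. If $d\equiv0$, then $H=H_{\alpha,\beta}$ with $\alpha,\beta>0$.}

This step adapts the separation argument for quasideviation means and betweenness preferences~\cite{pales,dekel}. Split the nonzero nonnegative rational combinations $x$ of the symbols $[t]$ into
\[
\mathcal C_+=\{L(x)>0\},\qquad \mathcal C_-=\{L(x)\le0\}.
\]
By~(\ref{between}), both sets are closed under positive rational combinations. For $a<1<b$, Step~5 shows that $L([a]+\rho[b])$ is nondecreasing in $\rho$, with limits $\log a$ and $\log b$. So
\[
\kappa(a,b)=\sup\{\rho:L([a]+\rho[b])\le0\}
\]
is finite and positive. It is a Borel function, since each set $\{\kappa>s\}$ is a countable union of relatively closed sets.

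We also have $1+\rho[2]\in\mathcal C_+$ for all $\rho$. Indeed, $(1+z)^2=(1+2z)+z^2$ with $z=\rho[2]$ gives $2\ell_2(\rho)\ge\ell_2(2\rho)$, and $\ell_2$ is positive for large arguments.

Extend a real function $\gamma(t)$ linearly to combinations of the $[t]$. Call it \emph{separating} if $\gamma\ge0$ on $\mathcal C_+$ and $\gamma\le0$ on $\mathcal C_-$. Testing on $1$, $1+\rho[2]$ and $[a]+\rho[b]$ shows that a separating function satisfies
\begin{equation}\label{sep}
\gamma(1)=0,\qquad \gamma(a)=-\kappa(a,b)\,\gamma(b)\quad(a<1<b).
\end{equation}
It is thus determined by $\gamma(2)$. The same holds if we restrict the entries to a finite set $T\supset\{\frac12,1,2\}$.

For such a $T$, normalize the coefficients to have sum one. The real convex hulls of the resulting parts of $\mathcal C_+$ and $\mathcal C_-$ are disjoint, because a rational linear system with a nonnegative real solution has a nonnegative rational one. A separating hyperplane gives a nonzero separating function on $T$. We normalize it by $\gamma(2)=1$. By uniqueness, these functions combine into one separating function $g$ on $(0,\infty)$. By~(\ref{sep}), $g$ is Borel and vanishes only at $1$, and every separating function is a multiple of $g$.

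Multiplication by $[a]+\rho[b]$ preserves $\mathcal C_+$ if $\rho>\kappa(a,b)$, and preserves $\mathcal C_-$ if $\rho<\kappa(a,b)$. Letting $\rho\to\kappa(a,b)$ from each side, we find that $t\mapsto g(at)+\kappa(a,b)g(bt)$ is separating. Hence
\[
g(at)+\kappa(a,b)\,g(bt)=\chi(a,b)\,g(t)\qquad(t>0)
\]
for some constant $\chi(a,b)$. Taking first $b=2$ and then $a=\frac12$ shows that all dilates of $g$ lie in the two-dimensional space spanned by $g(t)$ and $g(2t)$.

Dilation by $e^u$ acts on this space as a measurable one-parameter group of matrices, and such a group is a matrix exponential. So $g(e^u)$ solves a homogeneous linear differential equation of second order with constant real coefficients. Its only zero is $u=0$, so the characteristic roots $\alpha\le\beta$ are real. Up to a nonzero factor,
\begin{equation}\label{g}
g(t)=t^\beta-t^\alpha\quad(\alpha<\beta),\qquad g(t)=t^\alpha\log t\quad(\alpha=\beta).
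\end{equation}

Let $P$ be a distribution with positive entries. The list $[t]P$ lies in $\mathcal C_+$ exactly when $t>e^{H(P)}$. As $g$ is continuous,
\[
\sum_i g\big(p_ie^{H(P)}\big)=0 .
\]
For $P=(1-p,p)$ and $p\to0$, the first term tends to $g(1)=0$. So the second term tends to $0$ as well, which forces $\alpha>0$. Solving the equation gives $H=H_{\alpha,\beta}$.

\medskip
\noindent\emph{Step 7. The role of $W$, the converse, and maximality.}

For continuous strictly monotone $f$, the entropies $f(e^{R_\infty})$ and $f(e^{H_{\alpha,\beta}})$ satisfy SK1, SK3 and C. The first clearly satisfies every E$_W$. It remains to decide when $H=H_{\alpha,\beta}$ does. By the first paragraph of Step~1, and conversely by taking $z_i=Q_i/Q_1$, the axiom E$_W$ is equivalent to stability of $([w_1],\dots,[w_k])$.

Write $x(s)=\sum_ix_i^s$ for a list, and extend this to quotients. Extend~(\ref{g}) to $\X$ by $g(x)=x(\beta)-x(\alpha)$, or by the derivative $g(x)=x'(\alpha)$ if $\alpha=\beta$. Then $L(x)=0$ exactly when $g(x)=0$, and $g(zy)=z(\alpha)g(y)$ for $z\in K$. With $D=e^{H(W)}$, stability therefore means that
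\begin{equation}\label{test}
\sum_i z_i(\alpha)\,g(Dw_i)=0\qquad\text{for all }z_1,\dots,z_k\in K .
\end{equation}
This equation holds when all $z_i=1$. If $W$ is uniform, every $g(Dw_i)$ vanishes. If $1\in\{\alpha,\beta\}$, then $z(\alpha)=m(z)=1$ on $K$. In both cases~(\ref{test}) holds.

Suppose $1\notin\{\alpha,\beta\}$. Choose $P\in\Delta_2$ with $H(P)=\log\frac32$. Its entries are positive and distinct, so $\Lambda(s)=\log P(s)$ is strictly convex. Now $-H_{\alpha,\beta}(P)$ is the slope of the chord of $\Lambda$ between $\alpha$ and $\beta$, or of the tangent if they coincide. Hence $R_\alpha(P)\ne H(P)$. The element $z=\frac23[\frac32]P$ lies in $K$, and
\[
\log z(\alpha)=(1-\alpha)\big(R_\alpha(P)-H(P)\big)\ne0 .
\]
Put $z$ in one position of~(\ref{test}) and $1$ in the others. This gives $g(Dw_i)=0$ for every $i$, so $W$ is uniform. Parts (a) and (b) follow.

Finally, comparing $(1,0)$ with $U_2$ shows that SK2 requires $f$ to be increasing. It then says that $H\le\log n$ on $\Delta_n$, which is true for $R_\infty$. For general $P$, define the convex function $\Lambda$ as above, summing over the nonzero entries. If $\beta\ge1$, convexity gives $-H_{\alpha,\beta}(P)\ge\Lambda(1)-\Lambda(0)\ge-\log n$. This covers every $R_q$ of finite order. If $\beta<1$, take $P=(\frac12,\frac1{2n},\dots,\frac1{2n})\in\Delta_{n+1}$. Then
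\[
H_{\alpha,\beta}(P)\ge-\Lambda'(\beta)=\log2n-\frac{\log n}{1+n^{1-\beta}}>\log(n+1)
\]
for large $n$, so SK2 fails. \qed

\medskip
None of the four hypotheses can be omitted. Each of the following entropies lies outside the classes of Theorem~\ref{main} and satisfies the other three.
\begin{itemize}
\item Without SK1: the logarithm of the number of nonzero entries.
\item Without SK3: the logarithm of the number of all entries.
\item Without C: the truncation $\min\{R_\infty,1\}$. It is composable, but its law is not cancellative.
\item Without E$_W$: the sum $R_1+R_\infty$. Being additive, it could belong to those classes only as $2R_\infty$ or $2H_{\alpha,\beta}$. It differs from the first, and unlike the second it is not differentiable at $U_2$.
\end{itemize}

\section{Relation to the full chain rule and to the Shore--Johnson axioms}

Axiom SK4 implies C, with $F=\otimes_f$. It also implies E$_W$ for every $W$, since the two joint distributions in E$_W$ have the same marginal and the same conditional entropies. Theorem~\ref{main} therefore contains the characterization of Ref.~\cite{jk20}, and it fixes the range of orders as $0<q\le\infty$. It also shows that the full chain rule can be recovered from the single instance.

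\begin{corollary}
Let a nonconstant entropy satisfy SK1, SK3 and C. If it satisfies E$_W$ for one nonuniform $W$ with positive entries, then it satisfies SK4.
\end{corollary}

\begin{proof}
We have $S=f(D_q)$ with $D_q=e^{R_q}$. Let $A$ have positive probabilities $p_i$, and put $d_i=D_q(B|A=a_i)$. Then $D_q(A,B)=(\sum_ip_i^qd_i^{1-q})^{1/(1-q)}$, with the limits $\prod_i(d_i/p_i)^{p_i}$ for $q=1$ and $\min_i(d_i/p_i)$ for $q=\infty$. So $S(B|A)=f\big(D_q(A,B)/D_q(A)\big)$ has the required properties.
\end{proof}

The min-entropy thus satisfies SK1--SK4, although it is only a limit of the entropies~(\ref{uffink}). One inequality removes it.

\begin{corollary}
Let $W$ be nonuniform with positive entries. An entropy satisfies SK1--SK3, C, E$_W$ and $S(\frac12,\frac14,\frac14)\ne S(\frac12,\frac12)$ if and only if it belongs to the Uffink class~(\ref{uffink}) with continuous $f$.
\end{corollary}

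\begin{proof}
Apply Theorem~\ref{main}(a), and note that $R_q(\frac12,\frac14,\frac14)=\log2$ holds only for $q=\infty$.
\end{proof}

Given the description of the SJ solutions in Refs.~\cite{uffink,jk19}, these are precisely the continuous entropies admitted by the SJ axioms.

The bias is essential, even if all uniform marginals are used together. For example,
\[
H_{1/2,\,2}=\tfrac13R_{1/2}+\tfrac23R_2
\]
is additive and Schur concave, and it satisfies SK1--SK3 and E$_{U_k}$ for every $k\ge2$. By Step~7 it violates E$_W$ for every nonuniform $W$ with positive entries, so it is not an Uffink entropy.

\section{Conclusions}

For nonconstant, continuous, expandable and cancellatively composable entropies, we have solved the equal-entropy rule for each fixed marginal with at least two outcomes and positive entries. A nonuniform marginal gives the rescaled R\'enyi entropies of order $0<q\le\infty$. The full chain rule follows, and so does maximality up to the sign of $S$. A uniform marginal gives the larger Acz\'el--Dar\'oczy class together with the min-entropy.

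The proof uses conditional distributions on alphabets of arbitrary size, both to clear denominators and to form tensor powers. We do not know whether it suffices to impose E$_W$ on alphabets of bounded size. We also leave open the classification for composition laws that are not cancellative.

\end{document}
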